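# Optimal Strategyproof Linear Regression

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

When the people who supply training data are affected by the trained model, they may distort the data in their own favor. For linear regression, several algorithms are known to remove this incentive: empirical risk minimization (ERM) with the $L_1$ loss [7], its weighted and regularized versions, resistant lines and hyperplanes, and impartial mechanisms [19, 6, 5]. Ordinary least squares (OLS) is not among them, so truthfulness is paid for in squared error. Chen, Podimata, and Shah [6] end their paper with the goal of finding the strategyproof mechanism whose mean squared error is smallest. The full version [5] also raises the question of efficiency for data drawn from a known distribution.

Work on optimal mechanisms for single-peaked agents differs in i) how error is aggregated over inputs, ii) which outcomes are feasible, and iii) which mechanisms are allowed to compete. On the first point, work on regression has concentrated on the worst case. Huang et al. [12] recently proved that the best worst-case ratio to OLS is $d+1$ with $d$ coefficients, and Caragiannis et al. [4] give minimax results for estimating a single number. On the second point, exact optima under a prior are known for special outcome sets. The closest result to ours is by Gershkov, Moldovanu, and Shi [10], who find the best deterministic anonymous voting rule on a line by optimizing over the generalized medians of Moulin [15]. Rachidi [20] extends this to median spaces, and particular allocation and coordination problems have been solved for two informed agents [1, 9]. For a general convex outcome set, Moulin [16] constructs a fair group-strategyproof rule, but does not optimize expected welfare. On the third point, the delegation literature gives conditions under which randomization does not help with a single agent [14, 2, 13].

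In this paper, we find the strategyproof regression mechanism of least expected squared error when the labels are independent and have known log-concave densities. The result is exact for every number of agents, every dimension, and every set of feature vectors.

**Our contributions.** In the spirit of Myerson's optimal auction [17], we associate a *virtual loss* with each agent, and show that minimizing the total virtual loss is group-strategyproof and optimal. The result holds for every closed convex set of outcomes, and does not require a list of all strategyproof mechanisms. The same mechanism remains optimal against randomized competitors under either of two weaker incentive requirements: Bayes-Nash truthfulness for all single-peaked utilities, or strategyproofness in expectation for the squared loss alone. For uniform priors, it is a weighted and regularized $L_1$-ERM from the family of [6].

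We derive two consequences. Under a strictness condition, varying one weight per agent traces out the efficient frontier of truthful mechanisms. Also, the price of strategyproofness in expectation is $\Theta(\sqrt d)$, compared with $d+1$ in the worst case. Finally, we show that the result has real boundaries. It fails if both incentive requirements are relaxed at once, and without log-concavity it is NP-hard to run an optimal mechanism.

## 2 Model

Each agent $i\in N=[n]$ has a public feature vector $x_i\in\mathbb R^d$ and a private label $y_i\in\mathbb R$. The matrix $X$ with rows $x_i^T$ has rank $d$; an intercept counts as one coordinate. We identify a regressor $\beta$ with its outcome vector $v=X\beta$. A mechanism $M$ measurably maps reported labels to a possibly random vector $M(y)\in\mathbb R^n$.

The labels $Y_1,\dots,Y_n$ are independent. Label $Y_i$ has a known log-concave density $g_i$, and $I_i$ is the interior of its support. The densities may differ, and their means need not lie on a hyperplane. Given weights $w_i>0$ and a closed proper convex function $\Omega:\mathbb R^n\to[0,\infty]$, define
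$$\operatorname{cost}(M)=\mathbb E\Big[\sum_{i\in N}w_i\,(M_i(Y)-Y_i)^2+\Omega(M(Y))\Big].$$
*Plain linear regression* is the case where $w_i=1$, and $\Omega$ is $0$ on the column space of $X$ and $\infty$ elsewhere. Other choices of $\Omega$ express a convex hypothesis class, a regularizer, or the error on non-strategic data.

Agent $i$ has single-peaked preferences over $v_i$: on each side of $y_i$, she strictly prefers outcomes closer to $y_i$. A deterministic mechanism is *strategyproof* if no agent with any such preference can gain by misreporting, whatever the others report. It is *group-strategyproof* if no coalition can misreport so that some member gains and none loses. We compare against a larger class.

**Definition 1** (Weak Truthfulness). A possibly randomized mechanism is *weakly truthful* if it satisfies at least one of the following conditions, with labels and reports ranging over the sets $I_i$.

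- **(a) Bayes-Nash truthfulness.** For all $i,y_i,y_i'$ and every bounded utility $U$ that is single-peaked at $y_i$,
$$\mathbb E\,U(M_i(y_i,Y_{-i}))\ge \mathbb E\,U(M_i(y_i',Y_{-i})).$$
- **(b) Strategyproofness in expectation for the squared loss.** For all $i,y,y_i'$,
$$\mathbb E\,(M_i(y)-y_i)^2\le \mathbb E\,(M_i(y_i',y_{-i})-y_i)^2.$$

Strategyproof mechanisms, and lotteries over them, satisfy both conditions. Condition (b) also admits deterministic mechanisms that are strategyproof only for symmetric preferences.

## 3 Optimal Strategyproof Linear Regression

**Virtual losses.** Chen et al. [6] observe that under a strategyproof mechanism, an agent cannot change her outcome while she stays on the same side of the hyperplane. We therefore measure her marginal loss by the residual one would expect from knowing only her side. Define
$$L_i(t)=\mathbb E[\,t-Y_i\mid Y_i<t\,],\qquad R_i(t)=\mathbb E[\,Y_i-t\mid Y_i>t\,],$$
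with value $0$ when the conditioning event has probability zero. Conditional means of this kind also determine the voting thresholds in [10].

**Definition 2** (Virtual Loss). The virtual loss of agent $i$ for outcome $v$ and label $y$ is
$$\varphi_i(v,y)=\begin{cases}2\int_y^v L_i(t)\,dt&\text{if }v\ge y,\\[2pt] 2\int_v^y R_i(t)\,dt&\text{if }v\le y.\end{cases}$$

We drop the index when discussing one agent, and write $G$ for her distribution function and $\bar G=1-G$. A log-concave density has finite moments of all orders and is locally Lipschitz on $I$.

**Lemma 1.** *$L$ is nondecreasing, $R$ is nonincreasing, and both are $1$-Lipschitz. On $I$ we have $Lg\le G$ and $Rg\le\bar G$. Almost everywhere on $I$ we have $Lg'\le g$ and $-Rg'\le g$.*

*Proof.* If $f$ is log-concave, then so is $t\mapsto\int_{-\infty}^t f$ whenever it is finite (see [3]). Hence $G$ and $A(t)=\int_{-\infty}^tG$ are log-concave. Where $G>0$, the function $L=A/A'$ is therefore nondecreasing. Its derivative, away from the endpoints of $I$, is $1-Lg/G$. This gives $Lg\le G$ and $0\le L'\le1$. If $I$ has a finite left endpoint $\alpha$, then $0\le L(t)\le t-\alpha$ for $t>\alpha$, so $L$ is continuous at $\alpha$ as well.

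Log-concavity of $G$ gives $Gg'\le g^2$. Where $g'>0$, it follows that $Lg'\le Gg'/g\le g$, and elsewhere the bound is trivial. The claims for $R$ follow by reflection. ∎

The slope of $\varphi(\cdot,y)$ at $v$ is $-2R(v)$ for $v<y$ and $2L(v)$ for $v>y$. Thus $\varphi(\cdot,y)$ is nonnegative, convex, and tends to infinity with $|v|$. It is strictly convex for all $y\in I$ if $L$ and $R$ are strictly monotone wherever they are positive. We call such a prior *strictly regular*. Gaussian and uniform priors are examples.

**Lemma 2.** *If $M$ is Bayes-Nash truthful, then for each agent $i$,*
$$\mathbb E\,(M_i(Y)-Y_i)^2=\mathbb E\,\varphi_i(M_i(Y),Y_i).$$

*Proof.* The first step is an interim form of a standard property of randomized voting rules [8]. Fix $t$. For $y_i\le t$, the indicator of $\{v\le t\}$ is the bounded pointwise limit, as $k\to\infty$, of the single-peaked utilities
$$(1-k(v-t)_+)_++e^{-|v-y_i|}/k.$$
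So truthful reporting maximizes $\Pr[M_i\le t]$ for every label $y_i\le t$ in $I_i$. Any two such labels can imitate each other, so this probability is the same for all of them.

Write $V=M_i(Y)$. We have shown that, given $Y_i<t$, the event $V>t$ is independent of $Y_i$. Therefore
$$\mathbb E\big[(t-Y_i)\,\mathbf 1\{Y_i<t<V\}\big]=L_i(t)\Pr[Y_i<t<V].$$
Symmetrically,
$$\mathbb E\big[(Y_i-t)\,\mathbf 1\{V<t<Y_i\}\big]=R_i(t)\Pr[V<t<Y_i].$$
Add the two equations, multiply by $2$, and integrate over $t$. By Tonelli's theorem, the left side becomes $\mathbb E(V-Y_i)^2$ and the right side becomes $\mathbb E\varphi_i(V,Y_i)$. ∎

**Virtual ERM.** Define the virtual risk
$$\Phi_y(v)=\sum_{i\in N}w_i\,\varphi_i(v_i,y_i)+\Omega(v).$$
Its minimizers form a nonempty compact convex set. The *virtual ERM* mechanism $M^*$ returns the minimizer of least Euclidean norm. It is measurable, being the pointwise limit as $\epsilon\downarrow0$ of the minimizers of $\Phi_y+\epsilon\|\cdot\|^2$, which are continuous in $y$.

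The next result extends the incentive guarantee for $L_1$-ERM [7, 6], and uses tie-breaking in the same way.

**Theorem 1.** *Virtual ERM is group-strategyproof.*

*Proof.* Let a coalition $S$ change the profile from $y$, where its members are truthful, to $y'$. Put $v=M^*(y)$ and $v'=M^*(y')$. If no member loses, then each $i\in S$ satisfies
$$v_i'=v_i\quad\text{or}\quad (v_i'-v_i)(y_i-v_i)>0.\tag{1}$$
We show that (1) forces $v'=v$.

Suppose not. Let $z=v+\lambda(v'-v)$, with $\lambda\in(0,1)$ small enough that $z_i$ lies between $v_i$ and $y_i$ for all $i\in S$. Whatever agent $i$ reports, the slope of her virtual loss at $t$ lies in $[-2R_i(t),2L_i(t)]$. On the way from $v_i$ to $z_i$, the true report makes the loss fall at the fastest rate this interval allows. Hence
$$\varphi_i(z_i,y_i)-\varphi_i(v_i,y_i)\le\varphi_i(z_i,y_i')-\varphi_i(v_i,y_i').$$
Using this, convexity, and the optimality of $v$ and $v'$, we get
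$$0\le\Phi_y(z)-\Phi_y(v)\le\Phi_{y'}(z)-\Phi_{y'}(v)\le\lambda\big(\Phi_{y'}(v')-\Phi_{y'}(v)\big)\le0.$$
So $v$ minimizes $\Phi_{y'}$, which gives $\|v'\|\le\|v\|$ and hence $\|z\|<\|v\|$. But $z$ minimizes $\Phi_y$, contradicting the choice of $v$. ∎

For $S=\{i\}$, the proof shows that $(v_i'-v_i)(y_i-v_i)\le0$ for every outcome $v_i'$ that agent $i$ can obtain. Thus $v_i$ is the projection of $y_i$ onto the closed interval spanned by those outcomes:
$$M_i^*(y)=\operatorname{med}(y_i,\ell_i,h_i).\tag{2}$$
Here $\ell_i\le h_i$ depend only on $y_{-i}$ and may be infinite. They are the influence bounds of [6].

We now state our main result.

**Theorem 2.** *Let the labels be independent with log-concave densities. For all positive weights and every closed proper convex $\Omega\ge0$, each weakly truthful mechanism $M$ satisfies*
$$\operatorname{cost}(M)\ \ge\ \operatorname{cost}(M^*)\ =\ \mathbb E\,\min_v\Phi_Y(v).$$
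*If the priors are strictly regular, every Bayes-Nash truthful mechanism attaining this cost equals $M^*$ almost surely.*

*Proof under condition (a).* By Lemma 2,
$$\operatorname{cost}(M)=\mathbb E\,\Phi_Y(M(Y))\ge\mathbb E\min_v\Phi_Y(v).$$
By Theorem 1, the lemma also applies to $M^*$, for which equality holds. This value is finite, because some constant mechanism has finite cost. Under strict regularity, $\Phi_Y$ almost surely has a unique minimizer, which gives the last claim. ∎

**Strategyproofness in expectation.** Lemma 2 can fail under condition (b), so a different argument is needed. We split the problem into single-agent problems using the multipliers of the virtual risk. The following lemma solves them. It adapts the optimality argument for interval delegation [14, 2, 13] to any price function $u$ of the kind that the other agents can generate.

**Lemma 3.** *Let $Y$ have a log-concave density, and let $[\ell,h]\subseteq\mathbb R$ be a nonempty closed interval, possibly unbounded. Suppose that:*

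1. *the function $u:I\to\mathbb R$ equals $L(\ell)$ below $\ell$ and $-R(h)$ above $h$, and on $(\ell,h)\cap I$ it is nonincreasing with $-R\le u\le L$;*
2. *the function $D:\mathbb R\to\mathbb R$ is locally Lipschitz with $|D'(t)|=O(1+|t|)$, nonnegative on $[\ell,h]$, and concave on each of $(-\infty,\ell]$ and $[h,\infty)$.*

*Then $\mathbb E[D(Y)+u(Y)D'(Y)]\ge0$.*

*Proof.* Suppose that $\bar G(h)>0$. By concavity, there is a nonnegative measure $\nu$ on $(h,\infty)$ such that
$$D(t)=D(h)+D'(h+)(t-h)-\int(t-s)_+\,\nu(ds)\qquad(t\ge h).$$
For $s\ge h$, let
$$k(s)=\mathbb E\big[(Y-s)_+-R(h)\mathbf 1\{Y>s\}\big]=\bar G(s)\,(R(s)-R(h)).$$
Then $k(h)=0$, and $k\le0$ by Lemma 1. The growth bound justifies Fubini's theorem, so
$$\mathbb E\big[(D+uD')(Y)\,\mathbf 1\{Y>h\}\big]=\bar G(h)D(h)-\int k\,d\nu\ \ge\ \bar G(h)D(h).\tag{3}$$
Symmetrically, if $G(\ell)>0$, the event $Y<\ell$ contributes at least $G(\ell)D(\ell)$. Both bounds are nonnegative, so we are done if $J=(\ell,h)\cap I$ is empty.

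Otherwise, take $p<q$ in $J$. Lemma 1 gives $ug'\le g$ almost everywhere on $J$, and therefore
$$(D+uD')g=u\,(Dg)'+D\,(g-ug')\ge u\,(Dg)'.$$
Integrate by parts, using that $u$ is nonincreasing and $Dg\ge0$, and then apply Lemma 1 again:
$$\int_p^q(D+uD')g\ \ge\ \big[uDg\big]_p^q\ \ge\ -\bar G(q)D(q)-G(p)D(p).$$
Let $q$ tend to the right end of $J$. If $\bar G(h)>0$, that end is $h$, and the term $-\bar G(q)D(q)$ is cancelled in the limit by (3). Otherwise the term tends to zero, since $D$ grows at most quadratically and $\mathbb EY^2<\infty$. The left end is symmetric. ∎

*Proof of Theorem 2 under condition (b).* Assume $\operatorname{cost}(M)<\infty$, and write $v=M^*(y)$. The virtual losses are finite everywhere, so the subdifferential sum rule gives a vector $u=u(y)$ with
$$2u_i\in\partial_v\varphi_i(v_i,y_i)\ \text{ for all }i,\qquad(-2w_iu_i)_{i\in N}\in\partial\Omega(v).\tag{4}$$
The triples $(y,v,u)$ satisfying (4) form a closed set, so $u$ can be chosen measurably [21, Chapter 14]. By Lemma 1, $|u_i|=O(1+|v_i|)$, so $u(Y)$ is square integrable. The subgradient inequality for $\Omega$ yields
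$$\operatorname{cost}(M)-\operatorname{cost}(M^*)\ge\sum_{i\in N}w_i\,\mathbb E\Big[(M_i-Y_i)^2-(M_i^*-Y_i)^2-2u_i\,(M_i-M_i^*)\Big].\tag{5}$$
We show that the $i$th expectation is nonnegative conditionally on almost every $y_{-i}$. Let $\ell,h$ be the bounds in (2), and consider $u_i$ as a function of $y_i$.

By (2) and (4), $u_i$ equals $L_i(\ell)$ below $\ell$, equals $-R_i(h)$ above $h$, and lies in $[-R_i(y_i),L_i(y_i)]$ in between. To check monotonicity, change only $y_i$, obtaining $v'$ and $u'$. Monotonicity of $\partial\Omega$ gives
$$\sum_{j\in N}w_j(u_j-u_j')(v_j-v_j')\le0.$$
The terms with $j\ne i$ are nonnegative, because $\varphi_j(\cdot,y_j)$ is convex and unchanged. So the term for $i$ is nonpositive. Since $v_i=y_i$ on $(\ell,h)$, the function $u_i$ is nonincreasing there. This verifies the first condition of Lemma 3.

For $t\in\mathbb R$, define
$$C(t)=\inf_{s\in I_i}\mathbb E\,(M_i(s,y_{-i})-t)^2,\qquad D(t)=C(t)-\operatorname{dist}(t,[\ell,h])^2.$$
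For almost every $y_{-i}$, the function $C$ is finite. It is nonnegative, and $C(t)-t^2$ is concave as an infimum of affine functions. This concave function lies between $-t^2$ and an affine function, so its slope grows at most linearly. Hence $D$ satisfies the second condition of Lemma 3.

By (b), the infimum is attained at $s=t$ when $t\in I_i$. So $C'(t)=2\big(t-\mathbb EM_i(t,y_{-i})\big)$ at every point of differentiability in $I_i$. Together with (2), this gives
$$D'(t)=-2\big(\mathbb EM_i(t,y_{-i})-M_i^*(t,y_{-i})\big).$$
The conditional expectation in (5) is therefore $\mathbb E[D(Y_i)+u_iD'(Y_i)]$, which is nonnegative by Lemma 3. ∎

**Explicit forms.** For plain linear regression, condition (4) says that $X^Tu=0$. In words, *the optimal hyperplane is the OLS fit to labels imputed from the signs of its own residuals.* An agent below the hyperplane is assigned the label $\mathbb E[Y_i\mid Y_i<v_i]$, an agent above it is assigned $\mathbb E[Y_i\mid Y_i>v_i]$, and an agent on it is assigned a value in between.

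For a standard Gaussian prior, integration gives
$$\varphi(v,y)=v^2-y^2+2\max\Big\{\log\frac{G(v)}{G(y)},\ \log\frac{\bar G(v)}{\bar G(y)}\Big\}.$$
For labels uniform on $[m_i-c_i,m_i+c_i]$, the optimal mechanism minimizes
$$\sum_{i\in N}c_i\,|y_i-\beta^Tx_i|+\frac12\sum_{i\in N}\Big[(\beta^Tx_i-m_i)^2+\big(|\beta^Tx_i-m_i|-c_i\big)_+^2\Big].$$
This is a mechanism from Theorem 1 of [6], with the weights and regularizer now determined by the prior. For labels uniform on $[0,1]$, whenever its predictions lie in $[0,1]$, its first-order conditions are those of the equilibrium of OLS studied by Hossain and Shah [11].

Theorem 2 also applies outside regression. When a fixed amount is divided among agents with identical priors, it shows that Sprumont's uniform rule [22] is optimal. Indeed, under excess demand, the allocation $v_i=\min(y_i,\lambda)$ satisfies (4) with $u_i=-R(\lambda)$ for all $i$. Excess supply is symmetric.

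**The efficient frontier.** Chen et al. [6] ask for a constructive description of strategyproof mechanisms in terms of residuals. We obtain one up to dominance in expected error. Let $M^w$ denote virtual ERM with weights $w$, and let $e_i(M)=\mathbb E(M_i(Y)-Y_i)^2$.

**Theorem 3.** *Let the priors be strictly regular, and let $\Omega$ be $0$ on a nonempty closed convex set and $\infty$ elsewhere. For every weakly truthful $M$ of finite cost and every $\epsilon>0$, there are weights $w$ such that $e_i(M^w)\le e_i(M)+\epsilon$ for all $i\in N$. No such $M$ improves on any $M^w$ for one agent without harming another.*

*Proof.* The second claim is immediate from Theorem 2. For the first, write $e(w)=(e_i(M^w))_{i\in N}$ and fix a feasible $v^0$. We have
$$\sum_i\varphi_i(M_i^w(y),y_i)\le\frac{\max_iw_i}{\min_iw_i}\sum_i\varphi_i(v_i^0,y_i).$$
For $y\in\prod_iI_i$ the minimizer is unique, and this bound keeps it locally bounded in $w$. It is therefore continuous in $w$. By Lemma 2 and dominated convergence, $e(w)$ is continuous.

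By Theorem 2, $\Psi(w)=\langle w,e(w)\rangle$ equals $\min_{w'}\langle w,e(w')\rangle$. So $\Psi$ is concave with the continuous supergradient $e$, and hence $\nabla\Psi=e$. Theorem 2 also gives $\Psi(w)\le\langle w,e(M)\rangle$. Consequently
$$\Psi(w)-\langle w,e(M)\rangle+\frac\epsilon n\sum_i\log w_i$$
attains a maximum on the open simplex. At that point, there is a $\lambda$ such that $e_i(w)-e_i(M)+\epsilon/(nw_i)=\lambda$ for all $i$. Multiplying by $w_i$ and summing gives $\lambda\le\epsilon$, which proves the claim. ∎

**The price of strategyproofness.** Theorem 2 expresses the optimal cost with no incentive constraints, so it can be estimated directly. Let $\mathrm{OPT}$ be the cost of OLS on truthful reports.

**Theorem 4.** *For plain linear regression with independent log-concave labels,*
$$\operatorname{cost}(M^*)\le(2+20\sqrt d)\,\mathrm{OPT}.$$
*For every $d$, there is an instance with identically distributed labels on which every weakly truthful mechanism costs at least $\sqrt{(d+1)/3}\cdot\mathrm{OPT}$.*

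*Proof.* Let $\sigma_i^2$ and $\mu_i$ be the variance and median of $Y_i$, and let $s_i=\max(L_i,R_i)$. The Lipschitz property in Lemma 1 gives
$$\varphi_i(v,y)\le2s_i(y)\,|v-y|+(v-y)^2.$$
Also $s_i(\mu_i)\le2\mathbb E|Y_i-\mu_i|\le2\sigma_i$ and $\mathbb E(Y_i-\mu_i)^2\le2\sigma_i^2$. Since $s_i$ is $1$-Lipschitz, $\mathbb Es_i(Y_i)^2\le16\sigma_i^2$.

Let $P$ and $Q$ be the orthogonal projections onto the column space of $X$ and its complement. If $Q=0$, both costs vanish. Otherwise,
$$\mathrm{OPT}=\mathbb E\|QY\|^2\ge\sum_iQ_{ii}\sigma_i^2>0.$$
Let $T=\{i:\sigma_i^2>2\,\mathrm{OPT}\}$. Then $\sum_{i\in T}Q_{ii}\le1/2$, and
$$\sum_{i\notin T}\sigma_i^2=\sum_{i\notin T}(Q_{ii}+P_{ii})\sigma_i^2\le(1+2d)\,\mathrm{OPT}\le3d\cdot\mathrm{OPT}.$$

We construct a hyperplane that fits the agents in $T$ exactly. Let $\Pi$ be the projection that zeroes the coordinates in $T$. The matrix $Q-Q\Pi Q$ is positive semidefinite with trace at most $1/2$. So the operator $Z=Q\Pi Q$ on the range of $Q$ has all eigenvalues at least $1/2$. Put $r=\Pi Z^{-1}QY$. Then $r$ vanishes on $T$, and $Y-r$ is feasible because $Qr=QY$. Moreover,
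$$\|r\|^2=\langle Z^{-1}QY,QY\rangle\le2\|QY\|^2.$$
By Theorem 2 and the Cauchy-Schwarz inequality,
$$\operatorname{cost}(M^*)\le\mathbb E\,\Phi_Y(Y-r)\le2\,\mathrm{OPT}+2\sqrt{48d\cdot\mathrm{OPT}}\sqrt{2\,\mathrm{OPT}}\le(2+20\sqrt d)\,\mathrm{OPT}.$$

For the lower bound, take $n=d+1$, column space $\{v:\sum_iv_i=0\}$, and densities $e^{-|t|}/2$. Let $S=\sum_iY_i$, so that $\mathrm{OPT}=\mathbb ES^2/n=2$. Here $L,R\ge1$, so every feasible $v$ satisfies
$$\Phi_Y(v)\ge2\sum_i|Y_i-v_i|\ge2|S|.$$
Since $\mathbb ES^2=2n$ and $\mathbb ES^4=12n(n+1)\le24n^2$, Hölder's inequality gives
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt{n/3}.$$
Theorem 2 completes the proof. ∎

The worst-case optimal mechanism of Huang et al. [12], which is $L_1$-ERM with weights $\sqrt{P_{ii}}$, does not achieve this rate. If the column space is the hyperplane orthogonal to $(1+\epsilon,1,\dots,1)\in\mathbb R^{d+1}$, it puts the whole residual on the first agent. Its ratio is then $1+d/(1+\epsilon)^2$ under every prior in our model.

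**Limits of the result.** Theorem 2 fails if we ask only for Bayes-Nash truthfulness under the squared loss. In the lower-bound instance above, let $\tau=d/(d+1)$ be the common value of $P_{ii}$. Multiply each report by an independent factor $1\pm\sqrt{(1-\tau)/\tau}$ with a uniformly random sign, and run OLS. An agent with label $t$ who reports $s$ has expected loss $\tau s^2-2\tau st$ plus a term independent of $s$, so truthful reporting is optimal. The cost is $2\,\mathrm{OPT}$, which beats Theorem 4's lower bound for $d\ge12$.

Nor can the squared loss in condition (b) be replaced by the absolute loss, for which Huang et al. [12] achieve a ratio below $2$.

In single-item auctions, irregular priors are handled efficiently by ironing [17]. Our last result rules out an efficient counterpart here. The proof adapts the exact cover reduction for sparse regression [18].

**Theorem 5.** *Consider plain linear regression with independent priors, each supported on at most two points. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given $X$, the priors, and the reports, evaluates a deterministic strategyproof mechanism whose cost is within $1/2$ of the infimum over such mechanisms.*

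*Proof.* It is NP-hard to decide whether $k$ given triples in a universe of size $3q$ contain an exact cover. Let $A\in\{0,1\}^{3q\times k}$ be the incidence matrix, and set
$$\kappa=q+1,\qquad W=(\mathrm{Id}+\kappa^2A^TA)^{-1},\qquad\tau_j=W_{jj}\in\big[1/(1+3\kappa^2),\,1\big].$$
Let $B$ be a large integer. Below, $O(\cdot)$ hides factors polynomial in $k$ and $q$.

For each element, create an agent whose feature vector is $\kappa$ times its row of $A$, and whose label is always $-\kappa$. For each triple $j$, create an agent with the unit feature vector $\mathbf e_j$. Her label is $B$ with probability $p_j=\kappa/(\tau_jB^2)$, and $0$ otherwise. Put $p=\sum_jp_j=O(B^{-2})$ and $\Gamma=\kappa\sum_j(1-\tau_j)/\tau_j$.

When the triple agents have labels $y\in\mathbb R^k$, the squared error is
$$F(\beta,y)=\|\beta-y\|^2+\kappa^2\|A\beta+\mathbf 1\|^2.$$
Completing the square shows that both $\min_\beta F(\beta,B\mathbf e_j)$ and $F(BW\mathbf e_j,B\mathbf e_j)$ equal $(1-\tau_j)B^2+O(B)$.

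Suppose a strategyproof mechanism returns $\beta$ at $y=0$, and let $S=\{j:\beta_j<0\}$. For $j\in S$, the outcome of agent $j$ is also negative at $B\mathbf e_j$. Otherwise, an agent with peak $0$ who sufficiently dislikes negative outcomes would report $B$. The error at that profile is thus at least $B^2$. The profiles $0$ and $B\mathbf e_j$ have probabilities at least $1-p$ and $(1-p)p_j$, so the cost is at least
$$(1-p)\big(F(\beta,0)+\kappa|S|+\Gamma-O(1/B)\big).\tag{6}$$

Now suppose that an exact cover $S^*$ exists, and let $\beta^*$ be minus its indicator vector. Define a mechanism that ignores the element agents and sets each coordinate $\beta_j$ as follows.

- If $y_{-j}=0$, set $\beta_j=-1$ for $j\in S^*$, and $\beta_j=\operatorname{med}(y_j,0,B\tau_j)$ for $j\notin S^*$.
- If $y_{-j}=(B\mathbf e_m)_{-j}$ for some $m\ne j$, set $\beta_j=\beta^*_j$ for $m\in S^*$, and $\beta_j=BW_{jm}$ for $m\notin S^*$.
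- Otherwise, set $\beta_j=0$.

Each agent's outcome is the projection of her report onto an interval that she cannot affect, so the mechanism is strategyproof. It returns $\beta^*$ at $0$ and at $B\mathbf e_m$ for $m\in S^*$. It returns $BW\mathbf e_m$ at the other profiles $B\mathbf e_m$. All remaining profiles have total probability $O(B^{-4})$ and error $O(B^2)$. Since $F(\beta^*,0)=q$, its cost is at most
$$q+\kappa q+\Gamma+O(1/B)=\kappa^2-1+\Gamma+O(1/B).$$

Compare this with (6) for a sufficiently large polynomial $B$. Every mechanism within $1/2$ of the infimum must satisfy $F(\beta,0)+\kappa|S|<\kappa^2$. Hence $|S|\le q$. Moreover, $S$ covers every element, since an uncovered element has a nonnegative entry in $A\beta$ and contributes at least $\kappa^2$ to $F$. So whenever an exact cover exists, the output at $y=0$ reveals one. ∎

## 4 Future Work

Three questions remain. First, we assume that the labels are independent with known distributions. A prior on an unknown true regressor makes them correlated. Theorem 2 still gives a lower bound after conditioning on that regressor, but we do not know the exact optimum in this case. Second, Theorem 5 leaves room for an efficient constant-factor approximation of the optimal mechanism under arbitrary independent priors. Finally, the optimal mechanism is unknown when truthful reporting need only be a Bayes-Nash equilibrium for the squared loss. Our example shows that it can improve on every strategyproof mechanism by a factor of order $\sqrt d$.
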